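# Nonparametric Identification of Demand and Costs in Cournot Oligopoly with Private Information and Monotone Strategies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a Cournot market in which costs are private and the researcher sees only the price and each firm's output. Inverse demand is an unknown, nonseparable function of total output and a demand shock. Each marginal cost is an unknown function of output plus a private shock and a common shock. We assume independent bounded private shocks, a rectangular support for the two common shocks, and smooth, strictly monotone strategies under which outputs grow without bound as demand rises. With three or more firms, demand, marginal costs and the joint distribution of the shocks are identified, up to normalizations, on the range visited in equilibrium. No instrument is needed, and the common shocks may be correlated. The same holds with two firms if the primitives are smooth and private costs have power-law upper tails, or if demand is analytic and the first-order conditions have a unique solution. This extends the theorem of Aryal and Zincenko (2024), which assumes linear demand and quadratic costs.

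**JEL classification:** C14, C57, D43, L13.

**Keywords:** Cournot oligopoly, private information, nonparametric identification, unobserved heterogeneity.

## 1 Introduction

When firms do not know their rivals' costs, production is misallocated among them, and the resulting loss can exceed the loss from market power (Vives, 2002). Its size depends on the dispersion of private costs and on the shapes of demand and marginal cost. It therefore matters whether those shapes can be learned from data or must be assumed.

Aryal and Zincenko (2024), henceforth AZ, show that prices and outputs identify a Cournot model with private costs, a demand shock $U$ and a common cost shock $W$. Their Theorem 1 recovers the distributions of the cost shocks when demand is linear, all firms share one quadratic cost term, and $U$ and $W$ are uncorrelated. Their supplement recovers the private cost distributions when demand is nonlinear and known up to a parameter. It leaves open whether the distribution of $W$ given $U$ is then identified, even if equilibrium is unique.

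This paper treats the inverse demand and every firm's cost curve as unknown functions, and drops the restriction on the correlation between $U$ and $W$. We keep AZ's additive cost shocks and their independence and support conditions. We require strategies to be continuously differentiable, strictly monotone and unbounded in the demand shock, as they are in AZ's baseline model, and we give primitive conditions for these properties.

Under these assumptions, Theorem 1 shows that marginal cost functions and private cost distributions are identified, up to normalizations, with any number of firms. With at least three firms, so are the joint distribution of $(W,U)$ and the demand function on the whole range visited in equilibrium. For duopoly, this second conclusion needs one of two further conditions, and AZ's model satisfies one of them. Their identification result is thus a special case, and one of our formulas answers their open question. Theorem 2 adds that, with at least three firms, demand and the distribution of $(W,U)$ remain identified when only one firm is known to play Cournot.

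The difficulty is that the argument threatens to be circular. Separating private from common costs requires holding $U$ fixed, but $U$ can be computed only where demand is already known. The boundary of the support reveals just a short arc of each demand curve. We lengthen the arc by alternating two steps. Markets in which one firm has its highest cost have low total output, so they fall on the known arc even when other markets in the same state do not, and they reveal the output distributions in that state. Given those distributions, the first-order condition is a convolution equation that determines the next piece of demand.

Several ingredients come from earlier work. Conditioning on a firm's lowest output is AZ's idea, and inverting a first-order condition to recover types follows Guerre, Perrigne and Vuong (2000). Locating a latent variable by placing two measurements at opposite ends of their supports is due to D'Haultfœuille and Février (2015). Their result does not apply directly, because our outputs are independent only given a two-dimensional state. The duopoly argument uses the idea of unique triangular factorization (Gohberg and Krein, 1970), and our proof of equilibrium uniqueness follows the monotonicity approach of Ui (2016). To our knowledge, the alternating continuation of demand and the resulting identification of the full model are new.

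The paper also relates to two other literatures. The first studies Bayesian games with continuous actions. Krasnokutskaya (2011) and Hu, McAdams and Shum (2013) handle unobserved heterogeneity in auctions, where the payoff rule is known. The Cournot model of Hsu, Li, Liu and Takahashi (2026) likewise takes demand and the shape of cost as known. The second addresses endogeneity through observed shifters (Matzkin, 2008; Berry and Haile, 2018), covariance restrictions (MacKay and Miller, 2025), idiosyncratic shocks in linear factor models (Gabaix and Koijen, 2024), or support frontiers (Ben-Moshe and Genesove, 2025). Our first step is a frontier argument of the last kind.

Section 2 sets out the model and Section 3 develops the main theorem. Section 4 discusses its consequences and limits, and Section 5 concludes. Appendix A contains the proofs.

**Notation.** Vectors are in boldface and $x^+=\sum_i x_i$. We write $F$ for a CDF, $F^{-1}$ for a quantile function and $f$ for a density. Also, $t_+=\max\{t,0\}$.

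## 2 Model

There are $I\ge2$ firms selling a homogeneous good. When total output is $s$, the price is $\mathfrak p(s,U)$. Firm $i$'s variable cost of producing $q\geq 0$ is
$$(V_i+W)\,q+c_i(q).$$
All firms observe the *state* $Z=(W,U)$, only firm $i$ observes $V_i$, and outputs are chosen simultaneously. AZ's baseline model is the case $\mathfrak p(s,u)=u-\beta s$ and $c_i(q)=\lambda q^2/2$.

**Assumption 1.**

(i) $V_1,\dots,V_I$ and $Z$ are mutually independent.

(ii) Each $V_i$ has a continuous CDF and compact support $[\underline v_i,\bar v_i]$.

(iii) $Z$ has support $\mathscr Z=[\underline w,\bar w]\times[\underline u,\infty)$ and a density $f$ that is positive and continuous on the interior of $\mathscr Z$.

**Assumption 2.** The functions $\mathfrak p$ and $c_i$ are continuously differentiable, and $\partial_u\mathfrak p>0$.

Assumption 1 is slightly weaker than its counterpart in AZ. Assumption 2 allows the demand shock to change the level, slope and curvature of demand.

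The data come from a pure-strategy Bayesian Nash equilibrium, so $Q_i=\mathfrak q_i(V_i,Z)$ and $P=\mathfrak p(Q^+,U)$.

**Assumption 3.** Each $\mathfrak q_i:[\underline v_i,\bar v_i]\times\mathscr Z\to\mathbb R_+$ is continuously differentiable, with $\partial_v\mathfrak q_i<0$, $\partial_w\mathfrak q_i<0$ and $\partial_u\mathfrak q_i>0$. Moreover, $\mathfrak q_i(\bar v_i,\bar w,u)\to\infty$ as $u\to\infty$.

For a state $z=(w,u)$, let $G_i(\cdot|z)$ be the CDF of $\mathfrak q_i(V_i,z)$ and $G_{-i}(\cdot|z)$ the CDF of $\sum_{j\ne i}\mathfrak q_j(V_j,z)$. Firm $i$'s expected price and expected marginal revenue are
$$\pi_i(q|z)=\int\mathfrak p(q+y,u)\,dG_{-i}(y|z),\qquad M_i(q|z)=\partial_q\,[\,q\,\pi_i(q|z)\,].$$
Its first-order condition is
$$M_i(q|z)=v+w+c_i'(q)\qquad\text{at }q=\mathfrak q_i(v,z).\tag{1}$$
Output is positive except possibly at $(\bar v_i,\bar w,\underline u)$, so by continuity (1) holds for every $(v,z)$.

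AZ's linear equilibrium satisfies Assumption 3. The next lemma shows that a nonparametric class of models does too. Its conditions are not used in the identification proofs. Let
$$N_i(q,y,u)=\mathfrak p(q+y,u)+q\,\partial_s\mathfrak p(q+y,u)-c_i'(q).$$

**Lemma 1.** *Let Assumption 1 hold, with $\mathfrak p\in C^2(\mathbb R_+^2)$ and $c_i\in C^2(\mathbb R_+)$. Suppose there are constants such that, for all $i$ and on all of $\mathbb R_+^3$,*
$$-\partial_qN_i\ge\underline a>0,\qquad 0\le\underline b\le-\partial_yN_i\le\bar b,\qquad 0<\underline g\le\partial_uN_i\le\bar g,$$
*and*
$$\rho:=\underline g-\frac{(I-1)\,\bar b\,\bar g}{\underline a+(I-2)\,\underline b}>0.\tag{2}$$
*If $\underline u$ is large enough, then there is a unique equilibrium. It is the only nonnegative solution of the first-order conditions in each state, and it satisfies Assumption 3.*

Linear demand with arbitrary convex $C^2$ costs gives $\rho=1/I$. The conditions therefore survive when demand is perturbed by a small multiple of any smooth, compactly supported function of $(s,u)$.

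## 3 Identification

A *structure* consists of $\mathfrak p$, the $c_i$, the distributions of the shocks and an equilibrium. An object is *identified* if it is the same in all structures that satisfy the maintained assumptions and generate the same $F_{P,\mathbf Q}$.

We first describe the geometry behind the argument. In state $z$, firm $i$'s output ranges from $\ell_i(z)=\mathfrak q_i(\bar v_i,z)$ to $h_i(z)=\mathfrak q_i(\underline v_i,z)$. The output vector therefore fills the box
$$B(z)=\prod_i[\ell_i(z),h_i(z)],$$
which moves up when $u$ rises or $w$ falls. Total output ranges over $[\ell^+(z),h^+(z)]$. When firm $i$ has its highest cost, total output is at most
$$\sigma_i(z)=\ell_i(z)+\sum_{j\ne i}h_j(z)<h^+(z).$$
We will see that demand up to $\sigma_i(z)$ is roughly what is needed to learn the output distributions in state $z$. Those distributions then determine demand up to $h^+(z)$. The gap between the two bounds lets the argument advance.

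Some normalizations are unavoidable. Constants can be moved from $V_i$ and $W$ into $c_i'$, and $U$ can be relabeled by any increasing $C^1$ diffeomorphism. Without loss of generality, we set
$$\bar w=0,\qquad\bar v_i=0\ \text{ for all }i,\qquad\ell_1(\bar w,u)=u.\tag{3}$$
We keep the symbols $\bar w$ and $\bar v_i$ for readability. Write $\underline z=(\bar w,\underline u)$ and $\underline q_i=\ell_i(\underline z)$. The support of $Q_i$ is $[\underline q_i,\infty)$, and the support of $(Q^+,U)$ is
$$\mathscr D=\{(s,u):u\ge\underline u,\ \ \ell^+(\bar w,u)\le s\le h^+(\underline w,u)\}.$$

### Demand at the Highest Common Cost

Let $\bar P(\mathbf q)$ be the highest price that accompanies $\mathbf q$ in the support of the data, or $-\infty$ if there is none. A firm that produces $\ell_i(\bar w,u)$ cannot be facing a demand shock above $u$. Hence
$$\bar P(\mathbf q)=\mathfrak p(q^+,u)\qquad\text{if }\mathbf q\in B(\bar w,u)\text{ and }q_i=\ell_i(\bar w,u)\text{ for some }i.\tag{4}$$
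Lemma A.1 shows that the boxes $B(\bar w,u)$ and the distributions $G_i(\cdot|\bar w,u)$ are identified. Equation (4) then gives each demand curve on the arcs $[\ell^+(\bar w,u),\sigma_i(\bar w,u)]$. The lowest curve, $\mathfrak p(\cdot,\underline u)$, is known on all of $[\ell^+(\underline z),h^+(\underline z)]$, because it is the lower envelope of prices.

### Cost Functions

Marginal revenue at a firm's lowest output depends on demand only along the arc just found. Applying (1) to the highest-cost type gives
$$c_i'\big(\ell_i(\bar w,u)\big)=M_i\big(\ell_i(\bar w,u)\,\big|\,\bar w,u\big),\qquad u\ge\underline u.\tag{5}$$
As $u$ varies, this traces out $c_i'$ on $[\underline q_i,\infty)$. Since $W$ is held at $\bar w$ throughout, its correlation with $U$ plays no role.

### Distributions of Cost Shocks

In the state $\underline z$, demand is known at every total output that can occur. So (1) can be inverted for every type:
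$$F_{V_i}^{-1}(\alpha)=M_i(q_\alpha|\underline z)-c_i'(q_\alpha),\qquad q_\alpha=G_i^{-1}(1-\alpha|\underline z),\quad\alpha\in(0,1).\tag{6}$$

To reach the other states, take $z=(w,u)$ and $i\ne j$, and consider the event
$$E^{ij}_\varepsilon(z)=\{\,|U-u|\le\varepsilon,\ \ Q_i\le\ell_i(z)+\varepsilon,\ \ Q_j\ge h_j(z)-\varepsilon\,\}.$$
Firm $i$'s low output bounds $W$ from below, and firm $j$'s high output bounds it from above. The probability of this event in state $z'=(w',u')$ is
$$K_\varepsilon(z')=\mathbf 1\{|u'-u|\le\varepsilon\}\;G_i(\ell_i(z)+\varepsilon|z')\,\big[1-G_j(h_j(z)-\varepsilon|z')\big].$$
Lemma A.2 shows that, for interior $z$,
$$f(z)=\lim_{\varepsilon\downarrow0}\frac{\Pr[E^{ij}_\varepsilon(z)]}{\int_{\mathscr Z}K_\varepsilon(z')\,dz'}.\tag{7}$$
The right-hand side involves $U$ and the output distributions away from $\bar w$. Identifying them is the main task, and for it we maintain one of the following cases.

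**Assumption 4.** The researcher knows that a given one of the following holds.

(i) $I\ge3$.

(ii) $I=2$, and the functions $\mathfrak p(\cdot,u)$ and $c_i$ are $C^\infty$. On some interval $[\bar v_i-\eta,\bar v_i]$ with $\eta>0$,
$$1-F_{V_i}(v)=(\bar v_i-v)^{\nu_i}\phi_i(v)$$
for an unknown $\nu_i>0$ and an unknown positive $C^\infty$ function $\phi_i$.

(iii) $I=2$, each $\mathfrak p(\cdot,u)$ is real analytic on $(0,\infty)$, and in each state the first-order conditions have only one continuous nonnegative solution.

Case (ii) includes all Beta distributions, the family that AZ use in estimation.

**Theorem 1.** *Let Assumptions 1–3 and the normalizations (3) hold.*

1. *For every $I\ge2$ and every firm $i$, the function $c_i'$ is identified on $[\underline q_i,\infty)$ by (5), and $F_{V_i}$ is identified by (6).*

2. *If Assumption 4 also holds, then $\mathscr Z$, $\mathscr D$, the inverse demand $\mathfrak p$ on $\mathscr D$, and the equilibrium strategies are identified. The joint density of $(W,U)$ is identified by (7), and hence so is $F_{W|U}$.*

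The first part uses only the boundary of the support. The second is proved by lowering $w$ from $\bar w$ to $\underline w$. Suppose demand is known up to $h^+(w_0,u)$. For $w$ slightly below $w_0$ we still have $\sigma_i(w,u)<h^+(w_0,u)$, so $U$ can be computed on the events $E^{ij}_\varepsilon(w,u)$. A third firm's output on these events has, in the limit, the distribution $G_k(\cdot|w,u)$. The first-order condition then gives the value of $w$ and extends demand to $h^+(w,u)$. In a duopoly there is no third firm, which is why cases (ii) and (iii) ask for more.

## 4 Discussion

### Linear and Parametric Demand

AZ's Assumptions 1 and 2, together with their Lemma 1 and its proof, imply our Assumptions 1–3 and case (i) or (iii) of Assumption 4. In their model, the identified demand curves give $\beta$ and the intercept. The identified marginal cost gives $\lambda$ and the unnormalized sum $\bar v_i+\bar w$, and their normalization $\mathbb E[W]=0$ separates the two terms. Theorem 1 therefore identifies everything that their theorem does. It also shows that their condition $\mathbb E[WU]=0$ is an overidentifying restriction.

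In AZ's parametric nonlinear model, $U$ has compact support and strategies are continuous and strictly monotone. They recover $U$ from the data and note that the strategies are identified if equilibrium is unique. The right-hand side of (7) is then known. Lemma A.2 uses neither differentiability nor unbounded demand, so (7) is valid in that setting. Thus $F_{W|U}$ is identified under uniqueness, which answers their question.

### Firms with Unknown Conduct

In AZ's application to crude oil, one may doubt that OPEC members play Cournot. Our argument needs only one firm that does.

**Theorem 2.** *Let $I\ge3$, and let Assumptions 1 and 2 and the normalizations (3) hold. Suppose the output rules $\mathfrak q_1,\dots,\mathfrak q_I$ have the properties in Assumption 3, but only firm 1's rule is known to satisfy (1). Then $\mathfrak p$ on $\mathscr D$, $c_1'$ on $[\underline q_1,\infty)$, $F_{V_1}$, $F_{W,U}$ and all the distributions $G_k(\cdot|z)$ are identified.*

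The conduct of the other firms can then be studied. Suppose firm $k$ obeys
$$\pi_k+\vartheta_k\,q\,\partial_q\pi_k=v+w+c_k'(q)$$
for an unknown constant $\vartheta_k$. If $G_k(q|z)=G_k(q|z')\in(0,1)$, the same type produces $q$ in both states, and subtraction gives
$$\vartheta_k\,q\,[\partial_q\pi_k(q|z)-\partial_q\pi_k(q|z')]=w-w'-\pi_k(q|z)+\pi_k(q|z').$$
So $\vartheta_k$ is identified if the expected slopes differ for one such pair of states. This is the rotation argument of Bresnahan (1982), with an unobserved variable rotating demand.

### Role of the Support Conditions

Without a restriction such as analyticity, demand is not identified outside $\mathscr D$. Lowering $\mathfrak p$ by a small smooth bump supported off $\mathscr D$ leaves equilibrium payoffs unchanged and makes no deviation more attractive.

The rectangular support cannot simply be dropped either. In the symmetric linear model with $\mathbb E[V_i]=\mu$,
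$$Q_i=\frac{U-W-\mu}{\lambda+(I+1)\beta}-\frac{V_i-\mu}{\lambda+2\beta}.$$
Take any other $\tilde\lambda\ge0$, and set
$$k=\frac{\tilde\lambda+(I+1)\beta}{\lambda+(I+1)\beta},\qquad\tilde W=kW+(1-k)U,\qquad\tilde V_i=k\mu+\frac{\tilde\lambda+2\beta}{\lambda+2\beta}(V_i-\mu).$$
These primitives generate the same prices and outputs, but the support of $(\tilde W,U)$ is slanted. Thus it is the fixed upper bound on $W$ that replaces AZ's orthogonality condition.

## 5 Conclusion

With three or more firms, AZ's independence and support conditions and Assumptions 2 and 3 suffice to identify demand, marginal costs and the distribution of the shocks on the equilibrium range. Linear demand, a common quadratic cost and uncorrelated common shocks are not needed.

Two questions remain. We do not know whether the second part of Theorem 1 holds for duopolies outside cases (ii) and (iii) of Assumption 4. We also provide no estimator. Like AZ's argument, ours uses events of vanishing probability, and attainable convergence rates remain to be studied.

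## A Appendix: Proofs

### A.1 Proof of Lemma 1

Let $\mathbb X=\prod_iC[\underline v_i,\bar v_i]$. For $\mathbf x\in\mathbb X$ write $m_i=\mathbb E[x_i(V_i)]$, $m_{-i}=\sum_{j\ne i}m_j$ and $\|x_i\|^2=\mathbb E[x_i(V_i)^2]$. Condition (2) implies
$$\gamma:=\underline a+(I-2)\underline b-(I-1)\bar b>0,$$
and hence $\underline a>\underline b$.

*Two preliminary facts.* Call an operator $L$ on $\mathbb X$ admissible if
$$(L\mathbf x)_i(v)=A_i(v)x_i(v)+\mathbb E\Big[b_i(v,\mathbf V_{-i})\sum_{j\ne i}x_j(V_j)\Big]$$
with continuous coefficients $A_i\ge\underline a$ and $b_i\in[\underline b,\bar b]$. By independence,
$$\sum_i\mathbb E[x_i(L\mathbf x)_i]\ \ge\ \underline a\sum_i\|x_i\|^2+\underline b\sum_{i\ne j}m_im_j-(\bar b-\underline b)\sum_{i\ne j}\|x_i\|\|x_j\|\ \ge\ \gamma\sum_i\|x_i\|^2 .$$
So $L$ is injective. It is an invertible operator plus a compact one, so it is invertible by the Fredholm alternative.

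Next, suppose $\Gamma>0$ and $0\le\underline a\,x_j\le(\Gamma-\underline b\,m_{-j})_+$ for all $j$. We claim that
$$m_{-i}\le\frac{(I-1)\Gamma}{\underline a+(I-2)\underline b}\qquad\text{for all }i.\tag{A.1}$$
Indeed, $m_j>0$ implies $(\underline a-\underline b)m_j\le\Gamma-\underline b\,m^+\le\Gamma-\underline b\,m_{-i}$. If $m_{-i}>0$, the last expression is therefore positive, and so it bounds $(\underline a-\underline b)m_j$ for every $j\ne i$. Summing over $j\ne i$ gives (A.1).

*Existence and uniqueness.* Fix a state. Expected profit is strictly concave in own output. Best responses are uniformly bounded, are $1/\underline a$-Lipschitz in $v$, and depend continuously on rivals' strategies. Schauder's theorem yields an equilibrium.

Let $C$ bound $|N_i(0,0,0)-v-w|$ on the supports. Every equilibrium satisfies the hypothesis of (A.1) with $\Gamma=\bar gu+C$. Marginal profit at any fixed $q$ is then at least
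$$N_i(q,0,0)-v-w+\underline gu-\bar b\,m_{-i}\ \ge\ \rho u-C'(q),$$
where $C'(q)$ does not depend on $(v,w,u)$. So outputs tend to infinity with $u$, uniformly in $(v,w)$. For large $\underline u$ they are positive and satisfy (1).

The difference between two solutions of the first-order conditions solves $L\mathbf x=0$ for an admissible $L$, obtained by averaging the derivatives of $N_i$ along the segment joining them. Hence the solution is unique.

*Smoothness and monotonicity.* The first-order conditions define a $C^1$ map into $\mathbb X$ whose derivative in the strategies is $-L$, with $L$ admissible. By the implicit function theorem, the equilibrium is a $C^1$ function of $z$ with values in $\mathbb X$. Also $\partial_v\mathfrak q_i=-1/A_i<0$. All partial derivatives are thus jointly continuous.

Both $\mathbf x=(\partial_u\mathfrak q_i)_i$ and $\mathbf x=(-\underline g\,\partial_w\mathfrak q_i)_i$ solve a system $L\mathbf x=\mathbf g$ with $\underline g\le g_i\le\bar g$. Any nonnegative solution of such a system satisfies (A.1) with $\Gamma=\bar g$. Hence $A_ix_i\ge\rho$, and the solution is strictly positive.

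Now move $(A_i,b_i,g_i)$ linearly from the constants $(\underline a,\underline b,\underline g)$ to their actual values. The solution starts as a positive constant and varies continuously. The set of points on the path where it is nonnegative is closed, and by the preceding paragraph it is open. So the final solution is strictly positive. ∎

### A.2 Auxiliary Lemmas

We maintain Assumptions 1–3 and (3). The maps from $(\mathbf V,Z)$ to $(U,\mathbf Q)$ and to $(P,\mathbf Q)$ are continuous and proper. The supports of $(U,\mathbf Q)$ and $(P,\mathbf Q)$ are therefore exactly the sets of points $(u,\mathbf q)$ and $(\mathfrak p(q^+,u),\mathbf q)$ with $\mathbf q\in B(w,u)$ for some $(w,u)\in\mathscr Z$. The first two lemmas do not use (1).

**Lemma A.1.** *The number $\underline u$ is identified. For all $u\ge\underline u$ and all $i$, so are*

1. *the box $B(\bar w,u)$;*
2. *$\mathfrak p(\cdot,u)$ on $[\ell^+(\bar w,u),\sigma_i(\bar w,u)]$, and $\mathfrak p(\cdot,\underline u)$ on $[\ell^+(\underline z),h^+(\underline z)]$;*
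3. *the distribution $G_i(\cdot|\bar w,u)$.*

*Proof.* By (3), $\underline u$ is the smallest point of the support of $Q_1$. Below, $\ell_k$, $h_k$ and $\sigma_k$ without arguments are evaluated at $(\bar w,u)$.

*Part 1, lower corner.* Consider a support point with total output $\ell^+$, generated in a state $(w',u')$. Then $\ell^+(\bar w,u')\le\ell^+(w',u')\le\ell^+$, so $u'\le u$. Moreover, $u'=u$ forces $\mathbf q=\boldsymbol\ell$. Thus, among support points with this total output, the one with the highest price is unique and has output vector $\boldsymbol\ell$, whose first coordinate is $u$. Varying total output identifies the map $u\mapsto\boldsymbol\ell(\bar w,u)$.

*Part 1, upper corner.* Fix $j$, let $\Delta=h_j-\ell_j$, and let $\mathbf e_j$ be the $j$th unit vector. The function $R(t)=\bar P(\boldsymbol\ell+t\mathbf e_j)$ is identified. By (4), $R(t)=\mathfrak p(\ell^++t,u)$ for $0\le t\le\Delta$.

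Choose $0<\underline\kappa<\bar\kappa$ that bound every $|\partial_w\mathfrak q_k|$ and $\partial_u\mathfrak q_k$ from below and above over states with demand shock at most $u$. Require also that $\partial_u\mathfrak p\ge\underline\kappa$ on $[0,h^++1]\times[\underline u,u]$.

Let $\Delta<t\le\Delta+1$, suppose $\boldsymbol\ell+t\mathbf e_j\in B(w',u')$, and take $i\ne j$. From $\ell_i(w',u')\le\ell_i$ we obtain $u'\le u$ and
$$\underline\kappa(\bar w-w')\le\ell_i(w',u')-\ell_i(\bar w,u')\le\ell_i-\ell_i(\bar w,u')\le\bar\kappa(u-u').$$
From $h_j(w',u')\ge h_j+t-\Delta\ge h_j(\bar w,u')+t-\Delta$ we obtain $t-\Delta\le\bar\kappa(\bar w-w')$. Combining these bounds gives
$$R(t)\le\mathfrak p(\ell^++t,u)-(\underline\kappa/\bar\kappa)^2(t-\Delta).$$
So $\Delta$ is the smallest $t>0$ at which $R$ is not differentiable, and $h_j$ is identified.

*Part 2.* The first claim follows from (4). For $s\in[\ell^+(\underline z),h^+(\underline z)]$, the lowest price in the support at total output $s$ is $\mathfrak p(s,\underline u)$.

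*Part 3.* Take $j\ne i$ and let $E_\varepsilon=\{U\ge u,\ Q_j\le\ell_j+\varepsilon\}$. This event has positive probability and depends only on $(V_j,Z)$. It confines $(V_j,Z)$ to compact sets that decrease to the point $(\bar v_j,\bar w,u)$.

By independence, the law of $\mathbf Q$ given $E_\varepsilon$ converges weakly to a product law. Its $j$th marginal is a point mass at $\ell_j$, and its other marginals are $G_k(\cdot|\bar w,u)$. Under this limit, total output is below $\sigma_j$ almost surely. Hence $\Pr[Q^+\le\sigma_j\mid E_\varepsilon]\to1$, and the same limit results from conditioning on
$$E_\varepsilon\cap\{Q^+\le\sigma_j\}=\{Q_j\le\ell_j+\varepsilon,\ \ \ell^+\le Q^+\le\sigma_j,\ \ P\ge\mathfrak p(Q^+,u)\}.$$
By parts 1 and 2, this is a known event in terms of $(P,\mathbf Q)$. ∎

**Lemma A.2.** *Let $z$ be interior to $\mathscr Z$ and let $i\ne j$. Then $E^{ij}_\varepsilon(z)$ has positive probability, the support of $K_\varepsilon$ shrinks to $z$, and (7) holds. For $k\notin\{i,j\}$, the law of $Q_k$ given $E^{ij}_\varepsilon(z)$ converges weakly to $G_k(\cdot|z)$. These conclusions also hold if the strategies are only continuous and strictly monotone, and if the support of $U$ is a compact interval.*

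*Proof.* The event has the form $\{(V_i,V_j,Z)\in C_\varepsilon\}$. The sets $C_\varepsilon$ are nested compact neighborhoods of $(\bar v_i,\underline v_j,z)$ relative to the support, so they have positive probability.

On their intersection we have $U=u$, $\ell_i(W,u)\le\ell_i(w,u)$ and $h_j(W,u)\ge h_j(w,u)$. These force $W=w$, and then $V_i=\bar v_i$ and $V_j=\underline v_j$. So the sets $C_\varepsilon$ shrink to that point, and the support of $K_\varepsilon$ shrinks to $z$.

Since $\Pr[E^{ij}_\varepsilon(z)]=\int K_\varepsilon f$, the ratio in (7) is a weighted average of $f$ over a shrinking neighborhood of $z$. It converges to $f(z)$ by continuity. Finally, $V_k$ is independent of $(V_i,V_j,Z)$ and $\mathfrak q_k$ is continuous, which gives the limit law of $Q_k$. ∎

The next lemma relies on the convolution theorem of Titchmarsh (1926):

> If $g_1,g_2\in L^1(0,T)$ and $\int_0^tg_1(x)g_2(t-x)\,dx=0$ for almost all $t\in(0,T)$, then there are $t_1,t_2\ge0$ with $t_1+t_2\ge T$ such that $g_k=0$ almost everywhere on $(0,t_k)$, $k=1,2$.

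From now on, tildes denote a second structure.

**Lemma A.3.** *Suppose $F_{V_1}=\tilde F_{V_1}$ and $c_1'=\tilde c_1'$ on $[\underline q_1,\infty)$. Let $z=(w,u)$ and $\tilde z=(\tilde w,u)$ satisfy $G_k(\cdot|z)=\tilde G_k(\cdot|\tilde z)$ for all $k$. If $\mathfrak p(\cdot,u)=\tilde{\mathfrak p}(\cdot,u)$ on $[\ell^+(z),\sigma_1(z)]$, then $w=\tilde w$ and $\mathfrak p(\cdot,u)=\tilde{\mathfrak p}(\cdot,u)$ on $[\ell^+(z),h^+(z)]$.*

*Proof.* Suppress $z$. Put
$$D=\mathfrak p(\cdot,u)-\tilde{\mathfrak p}(\cdot,u),\qquad\Pi(q)=\int D(q+y)\,dG_{-1}(y).$$
In both structures, the type of firm 1 that produces $q$ is $F_{V_1}^{-1}(1-G_1(q))$. Subtracting the two first-order conditions gives
$$[q\,\Pi(q)]'=w-\tilde w\qquad\text{on }[\ell_1,h_1].$$
Both $D$ and $D'$ vanish on $[\ell^+,\sigma_1]$, so $\Pi(\ell_1)=\Pi'(\ell_1)=0$. Hence $w=\tilde w$, and then $\Pi=0$ on $[\ell_1,h_1]$.

Let $H$ be the CDF of $\sum_{j\ne1}[h_j-\mathfrak q_j(V_j,z)]\geq 0$. Independence and full support give $H(x)>0$ for every $x>0$. For $0\le t\le h_1-\ell_1$,
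$$0=\Pi(\ell_1+t)=\int_{[0,t]}D(\sigma_1+t-x)\,dH(x).$$
Integrating in $t$ yields $\int_0^tD(\sigma_1+x)H(t-x)\,dx=0$ on the same range. By Titchmarsh's theorem and continuity, $D=0$ on $[\sigma_1,\sigma_1+h_1-\ell_1]=[\sigma_1,h^+]$. ∎

### A.3 Proof of Theorem 1

**First part.** Lemma A.1 and independence identify $G_{-i}(\cdot|\bar w,u)$. The right-hand side of (5) involves $\mathfrak p(\cdot,u)$ and its derivative only on the nondegenerate interval $[\ell^+(\bar w,u),\sigma_i(\bar w,u)]$, so it is identified. Equation (5) is (1) at $(\bar v_i,\bar w,u)$, and $\ell_i(\bar w,\cdot)$ has range $[\underline q_i,\infty)$.

Equation (6) is (1) at $(F_{V_i}^{-1}(\alpha),\underline z)$. It involves $\mathfrak p(\cdot,\underline u)$ only on $[\ell^+(\underline z),h^+(\underline z)]$, where Lemma A.1 identifies it.

**Second part.** Take two structures with the same $F_{P,\mathbf Q}$, labeled so that $\underline{\tilde w}\le\underline w$. Call a state $z=(w,u)\in\mathscr Z$ *matched* if
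$$G_k(\cdot|z)=\tilde G_k(\cdot|z)\ \text{ for all }k,\qquad\mathfrak p(\cdot,u)=\tilde{\mathfrak p}(\cdot,u)\ \text{ on }[\ell^+(z),h^+(z)].$$
By continuity, the matched states form a closed set. By the first part and Lemmas A.1 and A.3, every state $(\bar w,u)$ is matched. We show that all states are.

Under Assumption 4(iii), Lemma A.1 and analyticity give $\mathfrak p=\tilde{\mathfrak p}$. By the first part, both equilibria then solve the same first-order conditions in each state of $\mathscr Z$. They therefore coincide, and we may go to Step 6.

Under Assumption 4(i) or 4(ii), fix $J=[\underline u,u_1]$ with $u_1>\underline u$, and let $J^\circ$ be its interior. Let $w_0\geq\underline w$ be the smallest number such that all states in $[w_0,\bar w]\times J$ are matched. Suppose, for a contradiction, that $w_0>\underline w$.

*Step 1: a region where the two laws of $(U,\mathbf Q)$ agree.* The map $\Psi(u,\mathbf q)=(\mathfrak p(q^+,u),\mathbf q)$ is continuous and injective, and $(P,\mathbf Q)=\Psi(U,\mathbf Q)$. The same is true of $\tilde\Psi$ in the second structure. If $\Psi=\tilde\Psi$ on a compact set $A$, then in both structures
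$$\Pr[(U,\mathbf Q)\in A]=\Pr[(P,\mathbf Q)\in\Psi(A)].\tag{A.2}$$
For $u\in J$, the two demand curves agree on $[\ell^+(\bar w,u),h^+(w_0,u)]$, and smaller total outputs do not occur. Hence the two laws of $(U,\mathbf Q)$ agree on Borel subsets of $\{u\in J,\ q^+\le h^+(w_0,u)\}$.

*Step 2: this region contains new states.* Both structures have $\sigma_i(w_0,u)<h^+(w_0,u)$. As $J$ is compact, we can choose $w_1\in(\underline w,w_0)$ such that, for all $i$ and all $u\in J$,
$$\max\{\sigma_i(w_1,u),\tilde\sigma_i(w_1,u)\}<h^+(w_0,u).$$
In case (ii), the first part lets us use the same $\eta$ and $\nu_i$ in both structures. We then take $w_1$ so close to $w_0$ that $\ell_i(w_1,u)<\mathfrak q_i(\bar v_i-\eta,w_0,u)$ also holds in both.

Since $\ell_i(w_0,u)=\tilde\ell_i(w_0,u)<\tilde\ell_i(w_1,u)$, there is $w_2\in(w_1,w_0)$ with
$$a_i(u):=\ell_i(w_2,u)<\tilde\ell_i(w_1,u)\qquad\text{for all }i\text{ and }u\in J.$$
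In either structure, $U\in J$ and $Q_i\le a_i(U)$ imply $W>w_1$, and therefore $Q^+<h^+(w_0,U)$. By Step 1,
$$\text{the two laws of }(U,\mathbf Q)\text{ agree on each open set }O_i=\{u\in J^\circ,\ q_i<a_i(u)\}.\tag{A.3}$$
For $w\in[w_2,w_0]$ and $u\in J$, define $\tau_i=\tau_i(w,u)\in(w_1,w_0]$ by
$$\tilde\ell_i(\tau_i,u)=\ell_i(w,u).$$
Steps 3 and 4 show that, for almost every $u\in J$ and all $w\in(w_2,w_0)$, the $\tau_i$ have a common value $\tau$ and
$$G_k(\cdot|w,u)=\tilde G_k(\cdot|\tau,u)\qquad\text{for all }k.\tag{A.4}$$

*Step 3: proof of (A.4) in case (i).* Fix $u\in J^\circ$, $w\in(w_2,w_0)$ and $i\ne j$. Consider the support points of $(U,\mathbf Q)$ with first coordinate $u$ and $q_i=\ell_i(w,u)$. By (A.3), they are the same in both structures.

In the first structure these points come from common costs of at least $w$, so the largest $q_j$ among them is $h_j(w,u)$. In the second, the largest is $\tilde h_j(\tau_i,u)$. Thus
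$$\tilde h_j(\tau_i,u)=h_j(w,u)\qquad\text{whenever }i\ne j.$$
Given two firms $i$ and $i'$, choose $j$ different from both. Strict monotonicity of $\tilde h_j(\cdot,u)$ gives $\tau_i=\tau_{i'}=:\tau$.

Given $k$, choose distinct $i,j\ne k$. The event $E^{ij}_\varepsilon(w,u)$ of the first structure and the event $\tilde E^{ij}_\varepsilon(\tau,u)$ of the second are defined by the same set of values of $(U,\mathbf Q)$. That set lies in $O_i$ for small $\varepsilon$. Now (A.3) and Lemma A.2 give (A.4).

*Step 4: proof of (A.4) in case (ii).* Formula (7) and (A.3) give $f=\tilde f$ on $(w_0,\bar w)\times J^\circ$. These states thus contribute equally to the two laws in (A.3), and we subtract their contribution.

It follows that, for almost every $u\in J^\circ$, both densities are integrable in $w$ and
$$\int_{\underline w}^{w_0}G_1(q_1|w)G_2(q_2|w)f(w)\,dw=\int_{\underline{\tilde w}}^{w_0}\tilde G_1(q_1|w)\tilde G_2(q_2|w)\tilde f(w)\,dw\tag{A.5}$$
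whenever $q_1<a_1$ or $q_2<a_2$. Here $u$ is suppressed. The identity is obtained first for rational $(q_1,q_2)$ and then extended by continuity. Fix such a $u$.

(a) *Turning lower endpoints into atoms.* The following construction applies to both structures. For $w\le w_0$ and $\ell_i(w)\le q\le a_i$, the type that produces $q$ is
$$\xi_i(q,w)=M_i(q|w)-c_i'(q)-w.$$
It lies in $[\bar v_i-\eta,\bar v_i]$ and equals $\bar v_i$ at $q=\ell_i(w)$. Its $q$-derivatives of all orders are jointly continuous, and $\partial_q\xi_i<0$. Writing $t=q-\ell_i(w)$, we get $G_i(q|w)=t_+^{\nu_i}\chi_i(t,w)$ for $q\le a_i$, where for $t\geq0$
$$\chi_i(t,w)=\Big[-\int_0^1\partial_q\xi_i(\ell_i(w)+\theta t,w)\,d\theta\Big]^{\nu_i}\phi_i(\xi_i(q,w))>0.$$

Fix an integer $n>\max\{\nu_1,\nu_2\}$. Define, in the sense of distributions on $(-\infty,a_i)$,
$$\mathcal T_ig(q)=\partial_q^{\,n+1}\int_{-\infty}^q(q-x)^{n-\nu_i-1}g(x)\,dx.$$
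This operator uses $g$ only on $(-\infty,a_i)$. For $g=G_i(\cdot|w)$, the integral equals
$$t_+^n\int_0^1(1-\theta)^{n-\nu_i-1}\theta^{\nu_i}\chi_i(\theta t,w)\,d\theta.$$
Its $n$th derivative has a positive jump at $t=0$ and is smooth for $t\geq0$. With $\delta_x$ denoting a unit mass at $x$, it follows that
$$\mathcal T_iG_i(\cdot|w)=d_i(w)\big[\delta_{\ell_i(w)}+r_i(q,w)\mathbf 1\{q>\ell_i(w)\}\,dq\big].\tag{A.6}$$
Here $d_i>0$ is continuous, and $r_i$ is continuous on the compact set $\{w\le w_0,\ \ell_i(w)\le q\le a_i\}$.

(b) *Singular parts.* Apply $\mathcal T_1$ in $q_1$ and $\mathcal T_2$ in $q_2$ to (A.5), on the quadrant $\{q_1<a_1,\ q_2<a_2\}$. By Fubini's theorem and (A.6), each side becomes a finite signed measure.

Each $\ell_i$ is $C^1$ with nonzero derivative, so the three terms containing an $r_i$ are absolutely continuous in the plane. The remaining term is singular. It is the image of $m(w)\,dw$ under $w\mapsto(\ell_1(w),\ell_2(w))$, where $m=d_1d_2f>0$.

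The singular parts of the two sides are equal, so they have the same support. Hence $\tau_1=\tau_2=:\tau$ on $[w_2,w_0]$. The map $\tau$ is an increasing $C^1$ diffeomorphism onto its image.

For the rest of this step, reindex the second structure by writing $\tilde G_i(\cdot|w)$ for $\tilde G_i(\cdot|\tau(w))$ and $\tilde f(w)$ for $\tilde f(\tau(w))\tau'(w)$. Then $\tilde\ell_i=\ell_i$, and equality of the singular parts gives $\tilde m=m$ on $(w_2,w_0)$.

(c) *Absolutely continuous parts.* Let $x\in(w_2,w_0)$ and $\ell_2(x)<q<a_2$. At the point $(\ell_1(x),q)$, the absolutely continuous part has density
$$\frac{m(x)\,r_2(q,x)}{|\ell_1'(x)|}+\int_x^{w_0}r_1(\ell_1(x),w)\,r_2(q,w)\,m(w)\,dw.$$
This expression is continuous in $(x,q)$, so it equals its counterpart in the second structure at every such point. The same holds with the firms interchanged. Let
$$e(x)=\max_i\ \sup_{\ell_i(x)\le q\le a_i}|r_i(q,x)-\tilde r_i(q,x)|.$$
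The functions $r_i$, $\tilde r_i$ and $\ell_i'$ are bounded, so subtraction gives
$$m(x)e(x)\le C\int_x^{w_0}m(w)e(w)\,dw$$
for a constant $C$. Since $me$ is integrable, Gronwall's inequality gives $me=0$. Thus $r_i=\tilde r_i$.

(d) *The whole distributions.* Fix any $q_2\in\mathbb R$ and put
$$g(w)=d_1(w)f(w)G_2(q_2|w)-\tilde d_1(w)\tilde f(w)\tilde G_2(q_2|w).$$
Applying only $\mathcal T_1$ to (A.5), on $q_1<a_1$, gives
$$\frac{g(x)}{|\ell_1'(x)|}+\int_x^{w_0}r_1(\ell_1(x),w)\,g(w)\,dw=0,\qquad x\in(w_2,w_0).$$
By Gronwall's inequality, $g=0$. Taking $q_2$ large shows that $d_1f=\tilde d_1\tilde f$, and therefore $G_2=\tilde G_2$. Interchanging the firms gives $G_1=\tilde G_1$. Undoing the reindexing yields (A.4).

*Step 5: extending demand.* Let $(w,u)$ satisfy (A.4). By Step 2, the interval $[\ell^+(w,u),\sigma_1(w,u)]$ is contained in $[\ell^+(\bar w,u),h^+(w_0,u)]$, where the demand curves agree. Lemma A.3 shows that $\tau=w$ and that $(w,u)$ is matched.

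The matched set is closed, so it contains $[w_2,w_0]\times J$. This contradicts the definition of $w_0$. Hence $w_0=\underline w$. As $u_1$ was arbitrary, every state in $\mathscr Z$ is matched.

*Step 6: conclusion.* We now have $\mathfrak p=\tilde{\mathfrak p}$ on $\mathscr D$. By (A.2), the two laws of $(U,\mathbf Q)$ agree on the support of the first. Both are probability measures, so they are equal.

Comparing the largest $q_1$ in the support at a given $u$ gives
$$\tilde h_1(\underline{\tilde w},u)=h_1(\underline w,u)=\tilde h_1(\underline w,u).$$
Hence $\underline{\tilde w}=\underline w$, so $\tilde{\mathscr Z}=\mathscr Z$ and $\tilde{\mathscr D}=\mathscr D$. The strategies coincide because $\mathfrak q_i(v,z)=G_i^{-1}(1-F_{V_i}(v)|z)$. Finally, the right-hand side of (7) is the same in both structures, so $f=\tilde f$. ∎

### A.4 Proof of Theorem 2

Lemmas A.1 and A.2 use no optimality condition. Equations (5) and (6) for $i=1$, and Lemma A.3, use only firm 1's first-order condition. When $I\ge3$, Steps 1–3, 5 and 6 above use optimality only through these results, apart from the final recovery of the strategies of firms $k\neq1$, which Theorem 2 does not claim. They therefore give $\mathscr Z=\tilde{\mathscr Z}$, $G_k=\tilde G_k$ for all $k$, $\mathfrak p=\tilde{\mathfrak p}$ on $\mathscr D$, and $f=\tilde f$. ∎
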